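# Nearly Tight Bounds for Speed Scaling with Job-Dependent Power Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online speed scaling for weighted flow time plus energy on one processor whose power function depends on the job being run. The non-clairvoyant algorithm WLAPS of Chan, Lam and Lee chooses its power without consulting the power function, and its $O(1/\epsilon^2)$ competitive ratio with $(1+\epsilon)$-speedup survives in this setting. We determine, up to a logarithmic factor, how far this ratio can be improved. When sizes, power functions and progress are hidden, every algorithm, even a randomized one, has ratio $\Omega(1/\epsilon)$. Without speedup, and with power functions $s^{\alpha_j}$ where $1<\alpha_j\le\alpha$, the ratio is $\Omega(\alpha/\log\alpha)$. A new deterministic algorithm LAFB achieves $O(\frac1\epsilon\log\frac2\epsilon)$ and $O(\alpha)$, respectively. The lower bounds need two different power functions. The upper bounds also improve the earlier $O(1/\epsilon^2)$ and $O(\alpha^2)$ bounds for a common power function. For clairvoyant scheduling of unit-weight jobs with job-dependent power functions, we show that the optimal ratio is $\Theta(1/\sqrt\epsilon)$. Keeping the power equal to the active job weight can cost a factor $\Omega(1/\epsilon)$ there, even offline, although it costs at most a factor 2 under a common power function.

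## 1 Introduction

A processor with dynamic speed scaling saves energy by running more slowly. In the model of Yao, Demers and Shenker [23], speed $s$ requires power $P(s)$, typically $s^\alpha$, whichever job is running. Real jobs respond differently to power: a compute-bound job gets faster, while a memory-bound job hardly does. Bunde [7] pointed to this effect as a direction for the theory. Recent measurements show that the response varies with the type of job, which the power manager often does not know [11]. We ask what this variation costs an online scheduler.

**Flow and energy.** The flow time of a job is the time from its release to its completion. Following Albers and Fujiwara [1], we minimize total (weighted) flow time plus energy. A basic speed scaling policy is AJW (active job weight), which keeps the power equal to the total weight of the unfinished jobs. A processor has *$(1+\epsilon)$-speedup* if, at equal power, it is $1+\epsilon$ times as fast as that of the offline optimum. Asymptotic bounds refer to small $\epsilon$ and large $\alpha$.

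**Clairvoyant scheduling.** Suppose that sizes are known at release and that all jobs share a power function. For unit weights, a constant ratio is possible without speedup [5], and the constant can be taken to be 2 [3]. For arbitrary weights, Chan, Lam and Lee [10] gave a transformation LLB that converts any algorithm into one following AJW at no more than twice the cost. They obtained an AJW algorithm with ratio $O(1/\epsilon)$ under $(1+\epsilon)$-speedup.

**Non-clairvoyant scheduling.** Now suppose that sizes are unknown. For $P(s)=s^\alpha$ and unit weights, LAPS is $O(\alpha^2/\log\alpha)$-competitive [9], and deterministic algorithms have ratio at least $\alpha^{1/3-o(1)}$ [8]. For arbitrary weights, WLAPS with AJW is $O(\alpha^2)$-competitive, and it is $O(1/\epsilon^2)$-competitive with speedup for an arbitrary power function [10]. Later scalable algorithms cover richer machine environments with the same quadratic dependence [14, 15]. We know of no better published bounds for speed scaling on one processor.

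WLAPS never needs to know the speed that its power buys. Its analysis extends to jobs that each have their own hidden power function (Remark 1), so it is natural to ask for the best ratio in this generality.

**Our contribution.** We show that the best dependence on $1/\epsilon$ and on $\alpha$ is linear, up to a logarithmic factor. Against schedulers that observe only releases, weights and completions, we prove lower bounds of $\Omega(1/\epsilon)$ and $\Omega(\alpha/\log\alpha)$ (Theorem 1). They allow randomization and use unit weights. In the first bound every job has power function $s^2$, and some jobs have a maximum speed.

We nearly match these bounds with a deterministic algorithm LAFB (Latest Arrival Feedback), which follows AJW and handles arbitrary weights (Theorem 2). It runs multilevel feedback on the most recent jobs and promotes older jobs without running them.

**Table 1.** Competitive ratios for flow plus energy. The new upper bounds also hold for a common power function.

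| Setting | Common power function (earlier) | Job-dependent: lower bound (new) | Job-dependent: upper bound (new) |
|---|---|---|---|
| Non-clairvoyant, weighted, exponents at most $\alpha$ | $O(\alpha^2)$ [10] | $\Omega(\alpha/\log\alpha)$ | $O(\alpha)$ |
| Non-clairvoyant, weighted, speedup | $O(1/\epsilon^2)$ [10] | $\Omega(1/\epsilon)$ | $O(\frac1\epsilon\log\frac2\epsilon)$ |
| Clairvoyant, unit weights, speedup | $2$ [3] | $\Omega(1/\sqrt\epsilon)$ | $O(1/\sqrt\epsilon)$ |

**Implication for clairvoyant speed scaling.** With two power functions, no bounded ratio is possible without speedup, even for unit-weight jobs that are fully known at release. With speedup, the optimal ratio for such jobs is $\Theta(1/\sqrt\epsilon)$ (Theorems 3 and 4). There are also instances on which every AJW schedule costs $\Omega(1/\epsilon)$ times the optimum. Thus LLB has no constant-factor analogue for job-dependent power functions.

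**What remains open.** Our lower bounds do not apply to a common power function. A logarithmic gap remains in the non-clairvoyant case, and the tight clairvoyant bound is for unit weights only. The constants for LAFB are large, so we do not improve on [10] at $\alpha=2$ or $3$.

## 2 Definitions and Notations

An instance is a finite set of jobs. Job $j$ has a release time $r(j)$, a weight $w(j)>0$, a size $p(j)>0$ and a *speed curve* $Q_j$. At power $z$ it is processed at speed $Q_j(z)$, or at speed $(1+\epsilon)Q_j(z)$ with speedup. Preemption and time sharing are allowed. The *time received* by a job is the integral of its share of the processor.

A clairvoyant algorithm learns $w(j)$, $p(j)$ and $Q_j$ at time $r(j)$. A non-clairvoyant algorithm chooses the jobs to run and the power, and observes only releases, weights and completions. Randomized algorithms face an oblivious adversary.

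**Traditional power model.** Here $Q_j(z)=z^{1/\alpha_j}$ with $1<\alpha_j\le\alpha$. The bound $\alpha$ is known, and there is no speedup.

**Arbitrary power model.** Here $Q_j$ is any continuous, concave, non-decreasing function with $Q_j(0)=0$ that is positive elsewhere. A convex power function $P$ with maximum speed $s_{\max}$ corresponds to the curve $\min(P^{-1}(z),s_{\max})$. We also assume that $Q_j(z)/z\to0$ as $z\to\infty$; this is used only in Section 4.2. The online algorithm has $(1+\epsilon)$-speedup.

**Flow and energy.** A job is *active* from its release until its completion. We write $w_a(t)$ for the total weight of the algorithm's active jobs, $F_a=\int w_a(t)\,dt$ for its weighted flow, $E_a$ for its energy, and $G_a=F_a+E_a$. The quantities $w_o,F_o,E_o,G_o$ refer to an arbitrary offline schedule OFF without speedup. AJW uses power $w_a(t)$ at time $t$, so that $G_a=2F_a$. We write $x^+=\max(x,0)$.

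**Overview of analysis.** We compare schedules through the time $T$ and the energy $E$ that they give to each job. By Jensen's inequality, completing $j$ requires

$$p(j)\le T\,Q_j(E/T), \tag{1}$$

with an extra factor $1+\epsilon$ on the right under speedup. OFF can save time by spending energy on just the jobs that respond to it. The lower bounds exploit this, and the upper bounds charge the resulting delay to $E_o$.

## 3 Non-clairvoyant Speed Scaling

Section 3.1 proves the lower bounds, and Section 3.2 presents LAFB. Each treats the two power models together.

### 3.1 Lower Bounds

**Theorem 1.** *Consider any randomized non-clairvoyant algorithm on unit-weight jobs.*

(i) *With $(1+\epsilon)$-speedup, where $0<\epsilon\le1/8$, its ratio is at least $1/(700\epsilon)$, even if every curve is $\sqrt z$ or $\min(\sqrt z,1)$.*

(ii) *In the traditional model with $\alpha\ge70$, its ratio is at least $\alpha/(1400\ln\alpha)$, even if every exponent is $2$ or $\alpha$.*

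Let $\delta=\epsilon$ in case (i) and $\delta=2\ln\alpha/\alpha$ in case (ii). Then $\delta\le1/8$. Put $K=1/\delta$. We use two types of jobs.

| | Stiff job | Elastic job |
|---|---|---|
| (i) | curve $\min(\sqrt z,1)$, size $1+\epsilon$ | curve $\sqrt z$, size $(1+\epsilon)\sqrt K$ |
| (ii) | curve $z^{1/\alpha}$, size $K^{1/\alpha}$ | curve $\sqrt z$, size $\sqrt K$ |

We release $n\ge\delta^{-3}$ jobs, one every $1-\delta$ time units from time 0. Each is independently elastic with probability $8\delta$ and stiff otherwise. By the next two lemmas, some outcome has ratio at least $K/684$, which proves the theorem.

**Lemma 1.** *There is an offline schedule with $\mathbb E[G_o]\le38n$.*

*Proof.* Run stiff jobs at power 1. Each takes time at most $1+\delta$; in case (ii) this holds because $K^{1/\alpha}\le\alpha^{1/\alpha}=e^{\delta/2}$. Run elastic jobs at power $4K$, so that each takes time at most $(1+\delta)/2$. The expected energy per job is at most $2+8\delta\cdot4K=34$.

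Serve the jobs in release order, in slots of length exactly $1+\delta$ or $(1+\delta)/2$. The slot lengths are independent and identically distributed. Their mean is $(1+\delta)(1-4\delta)\le1-3\delta$ and their variance is at most $8\delta$.

Kingman's bound [19] says that in an initially empty first-come-first-served queue with fixed interarrival time $a$ and i.i.d. service times $S$, where $\mathbb E S<a$, every job has expected wait at most $\mathrm{Var}(S)/(2(a-\mathbb ES))$. Here this is at most 2. So the expected flow time per job is at most 4. □

**Lemma 2.** *The online algorithm has $\mathbb E[G_a]\ge nK/18$.*

*Proof.* We may assume that all jobs are completed almost surely. Let $T_j$ and $E_j$ be the time and energy that the algorithm gives to job $j$. Two facts follow from (1).

(a) If $T_j<1$, then $E_j>K$.

(b) If $j$ is stiff, then $1-T_j\le\delta E_j/K$.

Indeed, an elastic job needs $T_jE_j\ge K$. A stiff job needs $T_j\ge1$ in case (i). In case (ii) it needs $T_j^{\alpha-1}E_j\ge K$, and hence

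$$T_j\ge1-\frac{\ln(E_j/K)}{\alpha-1}\ge1-\frac{\delta E_j}K.$$

Let $B_j$ be the event that $j$ has received energy $K$ at a moment when it has received less than one unit of time. Fix the random bits and the types of all other jobs. By (a), the executions for the two types of $j$ coincide until $j$ has received either time 1 or energy $K$. Therefore $B_j$ is independent of the type of $j$. Moreover, $T_j<1$ implies $B_j$, and $\Pr[B_j]\le\mathbb E[E_j]/K$. So the total time saved, $D=\sum_j(1-T_j)^+$, satisfies

$$\mathbb E[D]\le\sum_j\Big(\frac{\delta\,\mathbb E[E_j]}K+8\delta\Pr[B_j]\Big)\le\frac{9\delta\,\mathbb E[E_a]}K.$$

If $\mathbb E[E_a]\ge nK/18$, we are done. Otherwise $\mathbb E[D]\le\delta n/2$. The numbers $\min(T_j,1)$ are at most 1 and sum to $n-D$. Those of the jobs completed by time $n(1-\delta)+x$ sum to at most that time. Hence at least $\delta n-D-x$ jobs are then active, for every $x\ge0$. Integrating over $x$ and using convexity,

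$$\mathbb E[F_a]\ge\tfrac12\,\mathbb E\big[((\delta n-D)^+)^2\big]\ge\delta^2n^2/8\ge nK/8.\qquad\square$$

### 3.2 A Nearly Matching Algorithm

Fix $0<\epsilon\le1$. Let $k$ be the least positive integer with $2^k\ge64k/\epsilon$, and let $\beta=1/(2k)$. Note that $k=O(\log\frac2\epsilon)$. Order the jobs by release time, breaking ties by job id. A job later in this order is *newer*.

> **LAFB.** Every job $j$ has a counter, initially 0, that grows at rate $1/w(j)$ while $j$ runs. The *level* of $j$ is the integer $i$ such that its counter lies in $[2^i,2^{i+1})$, or $-\infty$ if the counter is 0. An active job is *eligible* at time $t$ if the active jobs newer than it have total weight less than $\beta w_a(t)$.
>
> Let $i$ be the lowest level of an eligible job. Every active job of level below $i$ is *lifted*: its counter is set to $2^i$. The newest eligible job of level $i$ is run at power $w_a(t)$.

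Just after a release time, the eligible new jobs pass through the low levels in rounds. Round $i$ lasts $2^i$ times their total weight, and these lengths are summable as $i\to-\infty$, so the schedule is well defined. Levels change infinitely often only just after release times. In particular, "just before time $u$" always refers to an interval on which the active jobs, their levels and the running job are fixed. The power changes only at releases and completions.

The eligibility rule comes from LAPS and WLAPS [10, 13]. Multilevel feedback is classical (see [17]), and dividing service by weight appears in [6, 18]. A different combination of recency and service caps is used in [12] for a fixed-speed processor.

**Theorem 2.** *For arbitrary weights, LAFB satisfies*
$$G_a\le\frac{512k}\epsilon F_o+\frac{32}\epsilon E_o$$
*in each of the following settings.*

(i) *The arbitrary power model with $(1+\epsilon)$-speedup, $0<\epsilon\le1$. The ratio is $O(\frac1\epsilon\log\frac2\epsilon)$.*

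(ii) *The traditional model with $\alpha\ge2$, no speedup, and parameter $\epsilon=\ln\alpha/(2\alpha)$. The ratio is $O(\alpha)$.*

We first charge to $E_o$ the times at which OFF has recently gained much from its energy. At all other times we show that $w_a=O(k/\epsilon)\,w_o$.

**Charging to energy.** Let $T_j$ and $E_j$ now be the time and energy that OFF gives to job $j$. If LAFB processes $j$ at speed $s$ at time $t$, define

$$\tau(t)=sT_j/p(j),\qquad e(t)=sE_j/p(j).$$

Over the times at which LAFB runs $j$, these functions integrate to $T_j$ and $E_j$.

**Lemma 3.** *Whenever LAFB is busy, $\tau+2e/w_a\ge1+\epsilon$.*

*Proof.* Let $j$ be the running job and put $y=E_j/(T_jw_a)$. Then $e/w_a=y\tau$, and (1) gives $\tau\ge s/Q_j(yw_a)$.

In setting (i), $s=(1+\epsilon)Q_j(w_a)$. If $y\le1$, then $\tau\ge1+\epsilon$. If $y>1$, concavity gives $Q_j(yw_a)\le yQ_j(w_a)$, so $y\tau\ge1+\epsilon$.

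In setting (ii), $\tau\ge y^{-1/\alpha_j}$. If $y\ge1$, then $2y\tau\ge2$. If $\epsilon/2\le y<1$, then $(1+2y)\tau\ge1+\epsilon$. If $y<\epsilon/2$, then $\tau\ge1+\ln(2/\epsilon)/\alpha\ge1+\epsilon$, because $2/\epsilon\ge\sqrt\alpha$. □

For a busy time $t$, let $b(t)$ be the earliest time such that $w_a\ge w_a(t)/4$ throughout $[b(t),t]$. Call $t$ *calm* if

$$\int_u^t\frac e{w_a}\le\frac\epsilon4(t-u)\qquad\text{for all }u\in[b(t),t].$$

**Lemma 4.** *The integral of $w_a$ over the busy times that are not calm is at most $16E_o/\epsilon$.*

*Proof.* We use the one-sided maximal inequality [21]: for integrable $g\ge0$ and $c>0$, the set of $t$ such that $\int_u^tg>c(t-u)$ for some $u<t$ has measure at most $\frac1c\int g$.

For $\lambda>0$, let $g_\lambda$ equal $e/w_a$ where $w_a>\lambda/4$, and 0 elsewhere. If $w_a(t)>\lambda$, then $g_\lambda=e/w_a$ on $[b(t),t]$. So the times that are not calm and have $w_a(t)>\lambda$ have measure at most $\frac4\epsilon\int g_\lambda$. Integrating over $\lambda$ gives the bound $\frac4\epsilon\int4e=16E_o/\epsilon$. □

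**Properties of levels.** Levels never decrease. The eligible jobs are the newest active jobs, and they weigh at least $\beta w_a$. The following properties are also immediate.

- **(P1)** While LAFB runs a job of level $i$, all active jobs have level at least $i$.
- **(P2)** The active jobs newer than that job have level at least $i+1$ and weigh less than $\beta w_a$ in total.
- **(P3)** Job $j$ receives at most $2^{i+1}w(j)$ time at levels up to $i$.

The next lemma shows that, despite lifting, it takes time for much weight to reach a high level.

**Lemma 5.** *The jobs released in $[u,t]$ that reach level $i$ or higher by time $t$ have total weight at most $(t-u)/(\beta2^{i-1})$.*

*Proof.* Such a job either *earns* level $i$, when its counter reaches $2^i$ by running, or *skips*, when it is lifted from below level $i$ to level at least $i$. Lifting sets a counter to a power of two. So a job $j$ that earns level $i$ runs for time $2^{i-1}w(j)$ at level $i-1$, and the earners weigh at most $(t-u)/2^{i-1}$.

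Consider a time $s\le t$ at which some job $g$ released in $[u,t]$ skips. Let $Z_s$ be the set of jobs eligible at $s$. They have level at least $i$ and are newer than $g$. No lifting to level $i$ or higher occurred in $[r(g),s)$, since it would have lifted $g$. Hence all jobs of $Z_s$ are earners, and they were released after every earlier such time $s'$. In particular, the sets $Z_s$ are disjoint.

Since $w(Z_s)\ge\beta w_a(s)$, the jobs that skip at $s$ weigh at most $(1/\beta-1)w(Z_s)$. Summing over $s$, the total weight is at most $1/\beta$ times that of the earners. □

**Calm times.** Fix a calm time $t$ and let $W=w_a(t)$. Ignoring countably many times, we assume that no release, completion or change of level occurs at $t$. For $u\in[b(t),t]$, consider how LAFB spends the interval $[u,t]$.

- $\mathrm{Old}(u)$ is the time spent on jobs released before $u$.
- $\mathrm{Held}(u)$ is the time spent on jobs released in $[u,t]$ that are active in OFF at time $t$.

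Call $u$ a *cut* if $\mathrm{Old}(u)\le\epsilon(t-u)/8$.

**Lemma 6.** *If $u$ is a cut, then $\mathrm{Held}(u)\ge\epsilon(t-u)/8$.*

*Proof.* LAFB is busy throughout $[u,t]$. Let $X$ be the part of this interval counted in neither quantity. OFF executes every job that LAFB runs during $X$ entirely within $[u,t]$, so $\int_X\tau\le t-u$. By Lemma 3 and calmness, $(1+\epsilon)|X|\le(1+\epsilon/2)(t-u)$. Hence

$$\mathrm{Old}(u)+\mathrm{Held}(u)=t-u-|X|\ge\epsilon(t-u)/4.\qquad\square$$

The main step is to find a cut that precedes half of the active weight. Older jobs may be run again and again, but each such return raises the level while adding little weight.

**Lemma 7.** *There is a cut $v$ such that the jobs released in $[v,t]$ and active in LAFB at time $t$ weigh at least $W/2$.*

*Proof.* Let $v_0=b(t)$. While $\mathrm{Old}(v_n)>0$, let $v_{n+1}$ be the supremum of the times in $[v_n,t]$ at which LAFB runs a job released before $v_n$. Let $g_n$ be the job of this kind that runs just before $v_{n+1}$, and let $i_n$ be its level then.

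If $g_{n+1}$ exists, it is released before $v_{n+1}$ and runs after $v_{n+1}$. By the definition of $v_{n+1}$, it is released at or after $v_n$. So it is newer than $g_n$ and is active just before $v_{n+1}$, and (P2) gives

$$i_{n+1}\ge i_n+1. \tag{2}$$

The jobs $g_n$ are distinct, so the sequence ends at some $v_m$ with $\mathrm{Old}(v_m)=0$.

Let $M_n$ be the active weight just before $v_n$. By the definition of $b(t)$, we have $M_0<W/4$. Among the jobs active just before $v_{n+1}$, those released before $v_n$ weigh at most $M_n$. The others are newer than $g_n$, so by (P2) they weigh less than $\beta M_{n+1}$. Thus

$$(1-\beta)M_{n+1}\le M_n. \tag{3}$$

If $M_m\le W/2$, take $v=v_m$.

Otherwise (3) gives $1-m\beta\le(1-\beta)^m<1/2$, so $m\ge k+1$. By (2) and (P1), all jobs active just before $v_m$ have level at least $i_0+k$. Those released at or after $v_0$ weigh at least $M_m-M_0>W/4$. Lemma 5 yields

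$$t-v_0\ge\beta\,2^{i_0+k-1}\,W/4.$$

All the time counted in $\mathrm{Old}(v_0)$ lies in $[v_0,v_1]$. Job $g_0$ is active with level at most $i_0$ throughout $[v_0,v_1)$, so by (P1) only levels up to $i_0$ are run there. By (P3),

$$\mathrm{Old}(v_0)\le2^{i_0+1}\,\frac W4\le\frac{8k}{2^k}(t-v_0)\le\frac\epsilon8(t-v_0).$$

So $v_0$ is a cut, and since $M_0<W/4$ we can take $v=v_0$. □

It remains to sum over levels, in the spirit of the analysis of Shortest Elapsed Time First by Kalyanasundaram and Pruhs [16].

**Lemma 8.** *$W\le128\,w_o(t)/(\beta\epsilon)$.*

*Proof.* Take $v$ from Lemma 7. Let $A_i$ be the weight of the jobs released in $[v,t]$ that are active in LAFB with level $i$ at time $t$. Then $\sum_iA_i\ge W/2$. For each $i$ with $A_i>0$, let $u_i$ be the earliest time in $[v,t]$ such that only levels up to $i$ are run during $[u_i,t)$.

We claim that $u_i$ is a cut and that all jobs counted in $A_i$ are released in $[u_i,t]$. This is clear if $u_i=v$. Otherwise a level above $i$ is run just before $u_i$. By (P1), all jobs active then have level above $i$. None of them runs in $[u_i,t)$ or is counted in $A_i$, which proves the claim. Lemmas 5 and 6 now give

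$$A_i\le\frac{t-u_i}{\beta2^{i-1}}\le\frac{16}{\beta\epsilon}\,2^{-i}\,\mathrm{Held}(u_i).$$

Consider a job $j$ that contributes to some $\mathrm{Held}(u_i)$. Let $\ell$ be the highest level at which it has run before $t$. Whenever $j$ contributes to $\mathrm{Held}(u_i)$, it is released at or after $u_i$, so $\ell\le i$. By (P3), it contributes at most $2^{\ell+1}w(j)$. Its total contribution to $\sum_i2^{-i}\mathrm{Held}(u_i)$ is therefore at most $4w(j)$. All such jobs are active in OFF at $t$, so $W/2\le64w_o(t)/(\beta\epsilon)$. □

By Lemmas 4 and 8, $F_a\le256kF_o/\epsilon+16E_o/\epsilon$. Since $G_a=2F_a$, Theorem 2 follows. In setting (ii), $k=O(\log\alpha)$ and so $k/\epsilon=O(\alpha)$.

**Remark 1.** To see that WLAPS tolerates job-dependent curves, use the notation of [10, Section 3] and replace $f(c_i)$ in the potential by $c_i/Q_{j_i}(c_i)$. This is still non-decreasing in $c_i$. Every job that WLAPS runs has $(1-\beta)w_a\le c_i\le w_a$, so WLAPS still lowers the potential at rate at least $\frac\phi\beta(1+\epsilon)(1-\beta)w_a$. By concavity, OFF running at power $z$ raises it at rate at most $w_a+z$. The calculation of [10, Lemma 4] then gives ratio $8(1+1/\epsilon)^2$. None of our theorems depends on this remark.

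## 4 Clairvoyant Speed Scaling and the Limits of AJW

This section uses the arbitrary power model and unit weights. Sizes and curves are known at release.

### 4.1 Lower Bounds

**Theorem 3.** *Let $0<\epsilon\le1/5$. The following hold for jobs of unit size and weight, with two speed curves and $(1+\epsilon)$-speedup.*

(i) *Every randomized clairvoyant algorithm has ratio at least $1/(512\sqrt\epsilon)$.*

(ii) *On some instance, every AJW schedule, even an offline one, costs at least $1/(1024\epsilon)$ times the optimum.*

*Proof.* As in [4, 20], we prolong a backlog with a stream of jobs. Let $n\ge1/\epsilon$ be even and let $K\ge2n$. Elastic jobs now have curve $\min(z,\,1+z/K,\,2)$, and stiff jobs have curve $\min(z,1)$.

Instance $I_1$ consists of $n$ elastic jobs released at time 0. Instance $I_2$ also has one stiff job at time $n/2+i$ for each integer $0\le i\le L$, where $L=n/(16\epsilon)$.

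Running at power 1 shows that the optimum of $I_1$ is at most $2n^2$. For $I_2$, run the elastic jobs at power $K$, which completes them by time $n/2$. Then run each stiff job on release at power 1. This costs at most $Kn/2+n^2/2+2(L+1)\le Kn$.

Call a schedule *frugal* if it uses at most $Kn/8$ energy before time $n/2$. A frugal schedule does at most $(1+\epsilon)(n/2+n/8)\le3n/4$ work by that time. Let $V$ be the remaining stiff work plus half the remaining elastic work. Then $V\ge n/8$ before the first stiff job arrives, and processing lowers $V$ at rate at most $1+\epsilon$. On $I_2$ we therefore have $V\ge n/8-\epsilon x\ge n/16$ at time $n/2+x$, for $0\le x\le L$. Each active job contributes at most 1 to $V$. So a frugal schedule costs at least $nL/16=n^2/(256\epsilon)$ on $I_2$.

For (i), take $K=n/\sqrt\epsilon$. The algorithm is frugal with the same probability on both instances. If this probability is at most $1/2$, its expected cost on $I_1$ is at least $Kn/16$, giving ratio at least $1/(32\sqrt\epsilon)$. Otherwise its expected cost on $I_2$ is at least $n^2/(512\epsilon)$, giving ratio at least $1/(512\sqrt\epsilon)$.

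For (ii), take $K=4n$. An AJW schedule has power at most $n$ before time $n/2$, so it is frugal. The optimum of $I_2$ is at most $4n^2$. □

The proof applies, for every $\epsilon\le1/5$, to an algorithm without speedup. Such an algorithm therefore has an unbounded ratio.

### 4.2 A Matching Algorithm for Unit Weights

Let $\sigma=1+\epsilon$ and $C=\sqrt{\sigma/(2\epsilon)}$. The algorithm fixes a power for each job at its release, and this determines the job's running time. Let $n_a$ be the number of active jobs, and let $N_a(q)$ be the number of those whose remaining running time exceeds $q$. Simultaneous releases are handled one at a time. Just before $j$ is added, define

$$\Delta_j(x)=\int_0^x(N_a(q)+1)\,dq.$$

> **Greedy.** When $j$ is released, choose its power $z>0$ to minimize $z\,x(z)+C\,\Delta_j(x(z))$, where $x(z)=p(j)/(\sigma Q_j(z))$. Always run a job with the shortest remaining running time (SRPT), at its chosen power.

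The minimum exists because the expression is continuous and tends to infinity as $z\to0$ and as $z\to\infty$. As with AJW, the power changes only at releases and completions.

**Theorem 4.** *For unit-weight jobs in the arbitrary power model and any $\epsilon>0$, Greedy with $(1+\epsilon)$-speedup is $\big(1+\sqrt{2(1+1/\epsilon)}\big)$-competitive.*

Let $x_j$ and $e_j$ be the time and energy that Greedy gives to $j$. Let $T_j$ and $E_j$ be those of OFF, and put $y_j=T_j/\sigma$. By (1), the choice $z=E_j/T_j$ would take time at most $y_j$ and energy at most $E_j$. Hence

$$e_j+C\Delta_j(x_j)\le E_j+C\Delta_j(y_j). \tag{4}$$

We use (4) twice. The energy bound adapts the marginal-cost argument of Anand, Garg and Kumar [2]. The flow bound uses a potential of the kind introduced by Bansal, Chan and Pruhs [5]. For an integer $d$, let $h(d)=d^+(d^++1)/2$, so that $h(d)-h(d-1)=d^+$.

**Lemma 9.** *$E_a\le E_o+2CF_o$.*

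*Proof.* The quantity $\int_0^\infty h(N_a(q))\,dq$ rises by $\Delta_j(x_j)$ when $j$ is added, and otherwise falls at rate $n_a$. So $\sum_j\Delta_j(x_j)=F_a$.

We have $\Delta_j(y_j)=y_j+\sum_i\min(y_j,q_i)$, where the $q_i$ are the remaining running times when $j$ is added. Let $t\ge r(j)$. The jobs in this sum that Greedy completes by time $t$ contribute at most $t-r(j)$ in total. Each of the others contributes at most $y_j$. Hence

$$\Delta_j(y_j)\le y_j+(t-r(j))+y_j\,n_a(t).$$

Average this over the $T_j$ units of time that OFF gives to $j$. Each of the first two terms is at most the flow time of $j$ in OFF. Summing over $j$ gives $\sum_j\Delta_j(y_j)\le2F_o+F_a/\sigma$. The lemma follows by summing (4). □

**Lemma 10.** *$F_a\le F_o+\sigma E_o/(\epsilon C)$.*

*Proof.* Let $R$ be the SRPT schedule for the running times $T_j$. SRPT minimizes total flow time [22], so the flow of $R$ is at most $F_o$. View $R$ as processing jobs of length $y_j$ at rate $1/\sigma$, and define $n_R$ and $N_R(q)$ in these units. Let

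$$\Phi=\int_0^\infty h\big(N_a(q)-N_R(q)\big)\,dq.$$

The potential is zero at the beginning and at the end, and it does not jump at completions. When $j$ is added, the integrand can rise only for $y_j\le q<x_j$, and there by at most $N_a(q)+1$. So $\Phi$ rises by at most $(\Delta_j(x_j)-\Delta_j(y_j))^+$, which is at most $E_j/C$ by (4).

Let $d=n_a-n_R$. We claim that $d\Phi/dt\le-(\epsilon/\sigma)d^+$ almost everywhere. Suppose both schedules are busy. Let $q_a$ and $q_R$ be the remaining lengths of their running jobs. Outside finitely many times, each of these differs from every other remaining length in the two schedules, and

$$\frac{d\Phi}{dt}=-\big(n_a-N_R(q_a)\big)^++\frac1\sigma\big(N_a(q_R)-n_R+1\big)^+.$$

- If $q_a<q_R$, then $N_R(q_a)=n_R$ and $N_a(q_R)\le n_a-1$. The rate is at most $-(1-1/\sigma)d^+$.
- If $q_a>q_R$, then $N_R(q_a)\le n_R-1$ and $N_a(q_R)=n_a$. The rate is at most $-(1-1/\sigma)(d+1)^+$.

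If $R$ is idle, the rate is $-d$. If Greedy is idle, both the rate and $d^+$ are zero. This proves the claim. Integrating it gives $(\epsilon/\sigma)(F_a-F_o)\le E_o/C$. □

Since $2C=\sigma/(\epsilon C)=\sqrt{2(1+1/\epsilon)}$, adding Lemmas 9 and 10 proves Theorem 4. Together with Theorem 3, it gives the following.

**Corollary 1.** *For clairvoyant scheduling of unit-weight jobs with job-dependent curves and $(1+\epsilon)$-speedup, where $0<\epsilon\le1/5$, the optimal ratio is $\Theta(1/\sqrt\epsilon)$, with or without randomization. Any transformation of online algorithms into AJW algorithms with the same speedup increases the cost of some algorithm, on some instance, by a factor $\Omega(1/\sqrt\epsilon)$.*
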